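# Sound Abstractions of Bounded Size for Zero-Sum Games of Imperfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Large games of imperfect information are solved by merging information sets and computing an equilibrium of the smaller game. Known a priori guarantees for this practice require merged information sets to have nearly the same structure, and they place no limit on how many must be kept. We prove that every two-player zero-sum game has an abstraction all of whose equilibria are $\varepsilon$-equilibria of the original, and whose size depends only on $\varepsilon$ and the numbers of moves and actions. The size is exponential in a power of $1/\varepsilon$, and we show that this is necessary. It drops to a polynomial in $1/\varepsilon$ if the solver must return a regularized solution. For general-sum games, no such bound exists.

## 1 Introduction

Abstraction is how games such as poker are brought within reach of an equilibrium solver. A player's information sets are grouped into a manageable number of classes, the resulting game is solved, and the solution is played in the original game. The danger is that the real opponent is not confined to the abstraction. Call an abstraction *sound* if every one of its equilibria is nearly an equilibrium of the original game. This paper asks whether every game has a small sound abstraction.

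For Markov Decision Processes (MDPs) the answer is yes. Abel, Hershkowitz and Littman [1] show that one may merge states whose optimal $Q$-values are close, however different their dynamics are. The number of abstract states then need not depend on the number of ground states, as Hutter [6] showed. The idea is to aggregate by similarity of the *solution*, with no similarity of the model required.

Guarantees for imperfect-information games have instead relied on similarity of the model [5, 10, 11, 13], and for good reason. Suppose both players see a fair bit and then play matching pennies, with the bit deciding who wants to match. A player's two information sets have the same equilibrium values and the same equilibrium strategy. Yet once both players forget the bit, every pair of strategies is an equilibrium, including pure ones that always lose to an informed opponent. Refining an abstraction need not help either, and can make its solution worse [18]. A player who is given enough classes to punish the opponent's mistakes gains new ways to make mistakes, which the opponent must in turn be able to punish.

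Our thesis is that aggregation by solution works in zero-sum games once this regress is stopped. We merge information sets at which a smoothed equilibrium behaves similarly. We then give a random collection of *sentinel* information sets enough extra detail to estimate their $Q$-values against the opponent's strategy. Sentinels are reached often enough to punish the opponent, but so rarely that their own mistakes need not be punished.

Section 2 gives background, Section 3 discusses earlier work, and Section 4 fixes notation. Section 5 states the main theorem and proves its upper bounds. Section 6 proves the lower bounds on two example domains.

## 2 Games and Sequential Decision Making

A *game* $\Gamma$ is a finite two-player extensive-form game with perfect recall. Each decision offers $A\ge2$ actions, and each player makes at most $H$ decisions on any path. Chance moves have positive probabilities and are otherwise unrestricted, so the number of information sets is not bounded in terms of $A$ and $H$. Payoffs lie in $[0,1]$. In a *zero-sum* game, leaf $z$ pays $u(z)$ to player 1 and $1-u(z)$ to player 2.

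For a node $h$, let $c(h)$ be the product of the chance probabilities on the path to $h$. Put $W=A^{2H}$. Considering uniformly random play from $h$ gives
$$\sum_{z\text{ below }h}c(z)\le W\,c(h),\qquad\text{and in particular}\qquad\sum_z c(z)\le W.\tag{1}$$

For a behavior strategy $x$, let $x(z)$ be the product of its action probabilities on the path to $z$. Define $x(I)$ likewise for an information set $I$ of the same player. By perfect recall, the vectors $(x(z))_z$ of player 1 form a compact convex set $X$, and those of player 2 form a compact convex set $Y$. A mixture of strategies is realized by a behavior strategy that mixes the numbers $x(I)$ in the same proportions [17]. We write
$$u(x,y)=\sum_z c(z)u(z)x(z)y(z),\qquad \|f\|=\sum_z c(z)|f(z)|.$$
Then $|u(x,y)-u(x',y)|\le\|x-x'\|$, and similarly in $y$.

A pair of strategies is an *$\varepsilon$-equilibrium* if the two players' gains from their best deviations sum to at most $\varepsilon$. In a zero-sum game this means $\max_{x'}u(x',y)-\min_{y'}u(x,y')\le\varepsilon$.

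## 3 Related Work

### 3.1 Approximate State Abstraction

Abel et al. [1] bound the loss from aggregating MDP states by optimal $Q$-values and by distributions derived from them. Hutter [6] proved the $Q$-value bound earlier, together with a size bound independent of the environment. Ishibashi, Abe and Iwasaki [7] extend the analysis of [1] to zero-sum Markov games, where both players observe the state. The example in the introduction shows that the same criterion fails when information sets are merged.

### 3.2 Abstraction of Imperfect-Information Games

Gilpin and Sandholm [5] give lossless abstractions based on isomorphism. Waugh et al. [18] show that refinement can increase exploitability. Lanctot et al. [13] and Kroer and Sandholm [10, 11] obtain guarantees when merged information sets have corresponding continuations with similar payoffs and chance probabilities. Kroer and Sandholm [12] unify these results and extend them to approximate equilibria. These are the closest earlier theorems. They bound the error of a given abstraction, but do not say that a small abstraction with small error exists.

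Other methods consult the full game while solving. CFR-BR [8] leaves the opponent unabstracted. Čermák, Lisý and Bošanský [4] refine an abstraction during the computation and observe small sizes experimentally. We know of no earlier bound on the size of a sound abstraction that holds for all zero-sum games and is independent of the number of information sets.

### 3.3 Borrowed Techniques

Our smoothed equilibrium is a point on the central path of linear programming [15]. The sentinels estimate values by the sparse sampling of Kearns, Mansour and Ng [9]. Finding a gap between scales by pigeonhole is familiar from strong regularity lemmas [2]. Lemma 2 follows the pattern of Céa's lemma [3]. Non-amenable group actions, whose finite counterparts appear in Lemma 4, were used in Bayesian games by Simon and Tomkowicz [16] to rule out measurable approximate equilibria.

## 4 Abstraction Notation

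**Definition 1** ($\phi$, $\Gamma_\phi$). An *abstraction* $\phi$ partitions each player's information sets into classes. The abstract game $\Gamma_\phi$ has the same tree as the ground game $\Gamma$, with these classes as its information sets. We require it to have perfect recall. Its strategy sets $X_\phi\subseteq X$ and $Y_\phi\subseteq Y$ consist of the strategies that are constant on classes. The *size* of $\phi$ is the number of classes.

**Definition 2** (soundness). An abstraction is *$(\delta,\varepsilon)$-sound* if every $\delta$-equilibrium of $\Gamma_\phi$ is an $\varepsilon$-equilibrium of $\Gamma$.

**Definition 3** (labels). A labeling $\ell$ of the information sets *induces* an abstraction. If a player reaches $I$ after taking actions $a_1,\dots,a_t$ at $I_1,\dots,I_t$, the class of $I$ is
$$(\ell(I_1),a_1,\dots,\ell(I_t),a_t,\ell(I)).$$
This abstraction has perfect recall. With $n$ labels it has at most $(nA)^H$ classes per player.

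**Definition 4** (grid). Given an integer $M$, a *grid distribution* on the actions has all probabilities in $\frac1M\mathbb Z$. There are at most $g=(M+1)^A$ of them. We fix a rule that rounds each distribution to a grid distribution, changing no probability by more than $1/M$.

If two strategies differ by at most $1/M$ in every action probability, then
$$|x(z)-x'(z)|\le H/M\quad\text{for all }z,\qquad \|x-x'\|\le\eta:=HW/M.\tag{2}$$

## 5 Approximate Information Abstraction

### 5.1 Main Result

> **Theorem 1.** Let $0<\varepsilon\le1/2$ and $W=A^{2H}$.
>
> **(a)** Every zero-sum game has a $(\delta,\varepsilon)$-sound abstraction of size $\exp\big((W/\varepsilon)^{O(H)}\big)$, where $\delta=\frac12\big(\frac{\varepsilon}{108W}\big)^3$. For fixed $A$ and $H$, the size is $\exp\big(O(\varepsilon^{-2H-1}\log(1/\varepsilon))\big)$.
>
> **(b)** Every zero-sum game has an abstraction of size $(W/\varepsilon)^{O(AH)}$ whose regularized solution (Definition 8) is an $\varepsilon$-equilibrium of the ground game.
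>
> **(c)** For all small $\varepsilon$, some zero-sum game with $H=1$ and $A=4$ requires size $2^{\Omega(1/\sqrt\varepsilon)}$ of every $(0,\varepsilon)$-sound abstraction.
>
> **(d)** There are general-sum games with $H=1$, $A=32$ and an arbitrarily large number $N$ of information sets in which every $(0,\varepsilon)$-sound abstraction has size at least $(1-O(\varepsilon))N$.

The four parts follow from Lemmas 1 to 4, respectively. Part (a) applies to any solver that reaches accuracy $\delta$ in the abstract game.

### 5.2 Abstraction with Sentinels: $\phi_{\mathrm{sent}}$

We use the parameters
$$\alpha=\frac{\varepsilon}{108},\qquad \theta=\frac{\alpha^2}{W^3},\qquad M=\Big\lceil\frac{HW}{\alpha\theta}\Big\rceil,\qquad k=\Big\lceil\Big(\frac{HW}{\alpha}\Big)^2\Big\rceil,\qquad K=\Big\lceil\frac{2HW}{\alpha}\Big\rceil,$$
$$B=3AHW(gA)^H,\qquad \kappa=\frac{\eta^2}{2W(B\ln g+3)},\qquad \lambda=\frac{\eta}{W}.$$
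They depend only on $A$, $H$ and $\varepsilon$, and they satisfy $\delta\le\eta\le\alpha\theta\le\alpha$ and $\kappa<1$.

**Definition 5** ($x^\circ$, $y^\circ$). Let $\Phi(x)=\sum_z c(z)\ln x(z)$. The *central pair* $(x^\circ,y^\circ)$ is a saddle point of
$$u(x,y)+\lambda\Phi(x)-\lambda\Phi(y)$$
on $X\times Y$. Put $v^\circ=u(x^\circ,y^\circ)$.

To see that it exists, note that a strategy whose $\Phi$ is more than $1/\lambda$ below that of the uniform strategy is always worse than the uniform strategy. The remaining strategies form compact convex sets on which $\Phi$ is continuous, so the minimax theorem applies. All $x^\circ(z)$ and $y^\circ(z)$ are positive.

Let $Z_I$ be the set of leaves below an information set $I$, and define its *mass* as $m(I)=\sum_{z\in Z_I}c(z)$. By perfect recall, mass does not increase along one player's successive information sets. By (1), the masses of one player's information sets sum to at most $HW$.

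Hence for some $j\in\{0,\dots,K-1\}$, the information sets of both players with mass in $[\kappa^{j+1},\kappa^j)$ have total mass at most $\alpha$. Put $\tau=\kappa^j$. Call $I$ *heavy* if $m(I)\ge\tau$, *light* if $m(I)<\kappa\tau$, and *middle* otherwise.

**Definition 6** (core). Label each heavy information set by its own name. Label every other information set by the rounded action distribution of the central pair there. The induced abstraction is the *core*. A *core strategy* assigns a grid distribution to each core class of one player.

A player has at most $HW/\tau$ heavy information sets. Every other core class is determined by the last heavy information set and the action taken there, if any, together with the subsequent grid labels and actions. A player therefore has at most
$$HW/\tau+(1+AHW/\tau)(gA)^H\le B/\tau$$
core classes, and at most $g^{B/\tau}$ core strategies.

A *branch* consists of a light information set $b$ with no light predecessor, together with all of the same player's information sets that follow $b$. We name it by its root $b$. For one player's branches the sets $Z_b$ are disjoint, so $\sum_b m(b)\le W$.

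**Definition 7** ($\phi_{\mathrm{sent}}$). Make the following random choices, all independently.

*Coins.* Declare a branch $b$ of player 2 a *sentinel* with probability
$$q_b=\frac{\theta}{(1-\theta)y^\circ(b)+\theta}.$$
Do the same for player 1, using $x^\circ$.

*Samples.* At each light $I$, draw $k$ leaves from $Z_I$ with probabilities $c(z)/m(I)$. The *sketch* of $I$ is defined from the bottom up. For each sampled leaf it records:

1. the opponent's payoff, rounded down to a multiple of $1/M$;
2. the opponent's last core class and action on the path, if any;
3. the action taken at $I$, and the sketch and action at each later information set of the same player on the path.

Label heavy and middle information sets by their own names. Label a light information set by its core label, together with its sketch if it lies in a sentinel branch. The induced abstraction is $\phi_{\mathrm{sent}}$.

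**Lemma 1.** *The abstraction $\phi=\phi_{\mathrm{sent}}$ has the size stated in Theorem 1(a). It is $(\delta,\varepsilon)$-sound with probability at least $1/2$.*

**Proof of Lemma 1.** We first compare an abstract equilibrium with the central pair (Claim 1). We next show that sketches support nearly best responses (Claim 2), and that sentinels can play those responses with weight $\theta$ (Claim 3). Soundness follows (Claim 4), and we finish by counting classes. We argue for player 1's strategy throughout. The argument for player 2 exchanges the players and replaces $u$ by $1-u$.

**Claim 1.** *Let $(x,y)$ be a $\delta$-equilibrium of $\Gamma_\phi$, and let $\hat y\in Y$ be within distance $\eta$ of $Y_\phi$. Then*
$$u(x,y^\circ)\ge v^\circ-4\eta,\qquad u(x,\hat y)-u(x,y^\circ)\ge-5\eta,\qquad \sum_b m(b)\frac{x(b)}{x^\circ(b)}\le5W^2,$$
*where $b$ ranges over the branches of player 1.*

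The first-order conditions at the central pair, with $\lambda\sum_z c(z)\le\eta$, give
$$u(x,y^\circ)+\lambda\sum_z c(z)\frac{x(z)}{x^\circ(z)}\le v^\circ+\eta,\qquad u(x^\circ,y)\ge v^\circ-\eta.\tag{3}$$
The roundings $\bar x$ of $x^\circ$ and $\bar y$ of $y^\circ$ are abstract strategies, because each label determines the rounded distribution. By (2) and the equilibrium property,
$$u(x,\hat y)\ge u(\bar x,y)-\delta-\eta\ge u(x^\circ,y)-3\eta\ge v^\circ-4\eta.$$
This applies in particular to $\hat y=y^\circ$, which proves the first inequality. Combining it with (3) proves the second, and also gives $\sum_z c(z)x(z)/x^\circ(z)\le5W$.

For a node $h$ in the information set $b$, we have $\sum_{z\text{ below }h}c(z)x(z)\ge c(h)x(b)$. Indeed, equality holds once each term is multiplied by player 2's probabilities below $h$ under any strategy. Summing over $h$ and using (1) gives $\sum_{z\in Z_b}c(z)x(z)\ge m(b)x(b)/W$. Since $x^\circ(z)\le x^\circ(b)$ on $Z_b$, the third inequality follows.

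**Claim 2.** *Fix a core strategy $\tilde x$ of player 1 and a pure best response $y^*$ to it. There is a pure strategy $y'$, depending on the samples, that agrees with $y^*$ at heavy and middle information sets, chooses its action at each light information set from the sketch alone, and satisfies*
$$\mathbb E\,u(\tilde x,y')\le\min_y u(\tilde x,y)+4\alpha.$$

Define $y'$ from the bottom up. For $z\in Z_I$, let $\chi_a(z)$ indicate that the path to $z$ takes action $a$ at $I$ and follows $y'$ at player 2's later information sets. Put
$$Q(I,a)=\frac1{m(I)}\sum_{z\in Z_I}c(z)u(z)\tilde x(z)\chi_a(z).$$
For light $I$, let $\hat Q(I,a)$ be the average of $u(z)\tilde x(z)\chi_a(z)$ over the $k$ samples, with $u(z)$ rounded. Let $y'$ take the first action minimizing $\hat Q(I,\cdot)$. The sketch determines $\hat Q$: its second item determines $\tilde x(z)$, and by induction its third item determines $\chi_a(z)$.

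Condition on the samples at later information sets. Each $\hat Q(I,a)$ has bias at most $1/M$. Their variances sum to at most $1/k$, since $\sum_a\chi_a\le1$. Therefore
$$\mathbb E\max_a|\hat Q(I,a)-Q(I,a)|\le 1/M+1/\sqrt k.$$

We now use a hybrid argument, as in [1]. Let $y_t$ follow $y^*$ for its first $t$ decisions and $y'$ afterwards, so that $y_0=y'$ and $y_H=y^*$. Write $a'_I$ and $a^*_I$ for the actions of $y'$ and $y^*$ at $I$. Then
$$u(\tilde x,y_{t-1})-u(\tilde x,y_t)=\sum_{I\text{ a }t\text{-th decision}}y^*(I)\,m(I)\,\big[Q(I,a'_I)-Q(I,a^*_I)\big].$$
The bracket vanishes unless $I$ is light, and in that case it is at most $2\max_a|\hat Q(I,a)-Q(I,a)|$. Summing over $t$ bounds the expected loss by $2HW(1/M+1/\sqrt k)\le4\alpha$. This proves Claim 2.

An abstract strategy can depart from a core strategy at middle information sets and in sentinel branches. We allow for this with an envelope. For a core strategy $\tilde x$, set
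$$e(z)=\begin{cases}1&\text{if $z$ lies below a middle information set of player 1,}\\ \min\{1,\tilde x(b)+H/M\}&\text{otherwise, if $z\in Z_b$ for a sentinel $b$ of player 1,}\\ H/M&\text{otherwise.}\end{cases}$$
It depends only on $\tilde x$ and player 1's coins.

**Claim 3.** *With probability at least $3/4$, both of the following hold.*

*(i) The sentinels of player 1 satisfy $\sum_{b\text{ sentinel}}m(b)x^\circ(b)\le8\theta W$.*

*(ii) For every core strategy $\tilde x$ there is a $\hat y\in Y$ within distance $\eta$ of $Y_\phi$ such that, whenever $|x(z)-\tilde x(z)|\le e(z)$ for all $z$,*
$$u(x,\hat y)-u(x,y^\circ)\le\theta\Big(\min_y u(\tilde x,y)-u(\tilde x,y^\circ)+4\alpha+2\|e\|\Big)+\eta.\tag{4}$$

Since $q_bx^\circ(b)\le\theta$, Markov's inequality shows that (i) fails with probability at most $1/8$.

For (ii), fix $\tilde x$ and take $y^*$ and $y'$ from Claim 2. At heavy and middle information sets, let $\hat y$ behave as the mixture $(1-\theta)y^\circ+\theta y^*$. In a branch $b$, let it follow $y'$ if $b$ is a sentinel and $y^*(b)=1$, and follow $y^\circ$ otherwise.

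The class of a light information set reveals whether its branch is a sentinel. It also reveals $y^*(b)$, because all predecessors of $b$ are labeled by name. So rounding $y^\circ$ inside the branches turns $\hat y$ into an abstract strategy. By (2), $\hat y$ is within $\eta$ of $Y_\phi$.

We next verify that for every leaf $z$,
$$\mathbb E[\hat y(z)\mid\text{samples}]=(1-\theta)y^\circ(z)+\theta y'(z),\qquad \mathbb E|\hat y(z)-y^\circ(z)|\le2\theta.\tag{5}$$
If $z$ lies in no branch of player 2, or in a branch with $y^*(b)=0$, then $\hat y(z)=(1-\theta)y^\circ(z)+\theta y'(z)$ and both statements are immediate. Otherwise $z\in Z_b$ with $\hat y(b)=\theta/q_b$, and
$$\hat y(z)=\begin{cases}(\theta/q_b)\,y'(z)&\text{with probability }q_b,\\ (\theta/q_b)\,y^\circ(z)/y^\circ(b)&\text{with probability }1-q_b.\end{cases}$$
The identity $(1-q_b)\theta/q_b=(1-\theta)y^\circ(b)$ gives the mean. Moreover $y^\circ(b)\le\theta/q_b\le y^\circ(b)+\theta$. Hence $|\hat y(z)-y^\circ(z)|$ is at most $\theta/q_b$ in the first case and at most $\theta$ in the second. This proves (5).

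The left side of (4) is at most
$$S=\sum_z c(z)\Big[u(z)\tilde x(z)\big(\hat y(z)-y^\circ(z)\big)+e(z)\,|\hat y(z)-y^\circ(z)|\Big].$$
Condition on player 1's coins, which fixes $e$. By (5) and Claim 2, $\mathbb ES+\eta$ is at most the right side of (4).

Up to a constant, $S$ is a sum of independent terms, one for each branch $b$ of player 2. The term for $b$ lies in an interval of length $2m(b)$, and $\sum_b m(b)^2\le\kappa\tau W$. Hoeffding's inequality gives
$$\Pr[S>\mathbb ES+\eta]\le\exp\Big(-\frac{\eta^2}{2\kappa\tau W}\Big)=g^{-B/\tau}\exp(-3/\tau).$$
There are at most $g^{B/\tau}$ core strategies, and $\tau\le1$. So (ii) fails with probability at most $\exp(-3)<1/8$.

**Claim 4.** *If (i) and (ii) hold for both players, then $\phi$ is $(\delta,\varepsilon)$-sound.*

Let $(x,y)$ be a $\delta$-equilibrium of $\Gamma_\phi$. Call an information set of player 1 *plain* if it is not middle, has no middle predecessor, and is not in a sentinel branch. A plain information set has the same label sequence in $\phi$ as in the core. Thus $x$ is constant on the plain members of each core class. Round these distributions to obtain a core strategy $\tilde x$, choosing arbitrarily on classes with no plain member.

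We check that $|x(z)-\tilde x(z)|\le e(z)$. This is trivial below a middle information set, and it follows as in (2) if all of player 1's information sets on the path are plain. In the remaining case $z\in Z_b$ for a sentinel $b$ with plain predecessors. Then $|x(b)-\tilde x(b)|\le H/M$, so $x(z)$ and $\tilde x(z)$ both lie in $[0,e(z)]$.

By Cauchy–Schwarz, $x(b)^2\le x(b)$, (i) and Claim 1,
$$\sum_{b\text{ sentinel}}m(b)x(b)\le\Big(\sum_{b\text{ sentinel}}m(b)x^\circ(b)\Big)^{1/2}\Big(\sum_b m(b)\frac{x(b)}{x^\circ(b)}\Big)^{1/2}\le\sqrt{40\,\theta W^3}\le7\alpha.$$
The middle information sets have total mass at most $\alpha$. Therefore
$$\|x-\tilde x\|\le\|e\|\le\alpha+2\eta+7\alpha\le10\alpha.$$

By Claim 1, the left side of (4) is at least $-5\eta$. Dividing by $\theta$ and using $\eta/\theta\le\alpha$ gives
$$\min_{y''\in Y}u(\tilde x,y'')\ge u(\tilde x,y^\circ)-30\alpha.$$
Replacing $\tilde x$ by $x$ on both sides costs at most $20\alpha$, and $u(x,y^\circ)\ge v^\circ-4\alpha$. Hence
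$$\min_{y''\in Y}u(x,y'')\ge v^\circ-54\alpha.$$
Symmetrically, $\max_{x''\in X}u(x'',y)\le v^\circ+54\alpha$. Since $108\alpha=\varepsilon$, Claim 4 follows. Its hypothesis holds with probability at least $1/2$ by Claim 3.

It remains to count classes. Each player has at most $HW\kappa^{-K}$ information sets labeled by name. Apart from its nested sketches, the record of one sample takes
$$\Lambda=O\big(K\log(1/\kappa)\big)=O\big(AH^2W\varepsilon^{-1}\log(W/\varepsilon)\big)$$
bits. If at most $t$ of the player's decisions remain, counting the current one, the sketch length $s_t$ satisfies $s_t\le k(\Lambda+Hs_{t-1})$, with $s_0=0$. Thus $s_H\le\Lambda(kH)^H$. By Definition 3, the logarithm of the size is $O(H\Lambda(kH)^H)$. Substituting $k$ and using $A,H\le W$ gives both stated bounds. $\square$

### 5.3 Abstraction with a Regularized Solver: $\phi_{\mathrm{reg}}$

Sentinels are needed because the solver may return any equilibrium. They can be dropped if we prescribe which solution it returns.

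**Definition 8** ($\phi_{\mathrm{reg}}$). Let $\rho=\varepsilon/(2W)$. The *regularized solution* of a zero-sum game is the saddle point, over that game's strategy sets, of
$$F(x,y)=u(x,y)-\frac\rho2\sum_z c(z)x(z)^2+\frac\rho2\sum_z c(z)y(z)^2.$$
Fix behavior strategies $(x^\rho,y^\rho)$ realizing the regularized solution of $\Gamma$. Label each information set by their action distribution, rounded with $M=\lceil128HW^3/\varepsilon^3\rceil$. The induced abstraction is $\phi_{\mathrm{reg}}$.

**Lemma 2.** *The abstraction $\phi_{\mathrm{reg}}$ has size at most $2(gA)^H=(W/\varepsilon)^{O(AH)}$. If $\phi$ equals or refines $\phi_{\mathrm{reg}}$, the regularized solution $(x,y)$ of $\Gamma_\phi$ is an $\varepsilon$-equilibrium of $\Gamma$.*

**Proof of Lemma 2.** The size bound follows from Definition 3. The roundings $\bar x,\bar y$ of $x^\rho,y^\rho$ are abstract strategies, so $F(\bar x,y)\le F(x,\bar y)$. Since $F$ is $2$-Lipschitz in each argument, (2) gives $F(x^\rho,y)-F(x,y^\rho)\le4\eta$. Strong concavity in $x$ and strong convexity in $y$ then give
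$$\frac\rho2\sum_z c(z)\Big[(x(z)-x^\rho(z))^2+(y(z)-y^\rho(z))^2\Big]\le4\eta.$$
By Cauchy–Schwarz, $\|x-x^\rho\|+\|y-y^\rho\|\le4\sqrt{W\eta/\rho}\le\varepsilon/2$. Each penalty term lies in $[0,\rho W/2]$, so $(x^\rho,y^\rho)$ is an $\varepsilon/2$-equilibrium of $\Gamma$. The lemma follows. $\square$

## 6 Example Domains

In both domains each player moves at most once. Every partition of the information sets then has perfect recall, so allowing imperfect recall would not avoid these lower bounds.

### 6.1 Audit Tree

Fix $L\ge8$, and put $\Delta=1/(4L)$ and $t_i=1/4+i\Delta$ for $0\le i\le L$. The information sets are the binary strings of length at most $L$. Strings of even length belong to player 1, and the rest to player 2. The actions are *pass*, *cheat*$_0$, *cheat*$_1$ and *accuse*.

Chance draws a string $v$ with probability $p_v=2^{-|v|}/(L+1)$.

- If $v=wa$ with last bit $a$, the owner of $v$ sees only $v$, the owner of $w$ sees only $w$, and they act simultaneously. If the owner of $v$ accuses, the opponent pays that player $\mathbf 1[\text{the owner of $w$ played cheat}_a]-t_{|w|}$.
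- If $v$ is empty, only player 1 acts, and pays $1/4$ for accusing.

There are no other payments. A net payment $r$ to player 1 corresponds to $u=(1+r)/2$.

**Lemma 3.** *Every abstraction of Audit Tree of size at most $2^{L-1}$ has an exact equilibrium that is not an $\varepsilon$-equilibrium of the ground game for any $\varepsilon<1/(96L(L+1))$.*

**Proof of Lemma 3.** Call a string a *leader* if it is strictly shorter than every other member of its class. The empty string is a leader, and each class has at most one. Let $\mathcal F$ be the set of non-leaders all of whose proper prefixes are leaders. At least half of the strings of length $L$ are non-leaders, and each of those has a prefix in $\mathcal F$. Thus
$$\sum_{v\in\mathcal F}2^{-|v|}\ge1/2.\tag{6}$$

The *variable* of a string $v=wa$ is the probability with which the class of $w$ plays cheat$_a$. For $v\in\mathcal F$, *raising* this variable means setting it to $t_{|w|+1}\le1/2$. Distinct members of $\mathcal F$ have distinct variables, since their parents are leaders. Consider profiles in which some of these variables are raised, all other variables are $0$, and all remaining probability goes to pass.

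Let $d_v$ be the expected payment for accusing at $v$, given that chance drew $v$. There are three cases.

- If $v\in\mathcal F$ and its variable is raised, then $d_v=\Delta$.
- If $v\notin\mathcal F$ has a raised variable, then $d_v\le0$, because its parent is longer than the leader of the parent's class.
- Otherwise $d_v\le-1/4$. This includes the empty string.

Call a class $C$ *quiet* if $\sum_{v\in C}p_vd_v\le0$. Nobody accuses in these profiles, so a player can change the payoff only by accusing. If all classes are quiet, the profile is therefore an exact abstract equilibrium.

Raise the variables of $\mathcal F$ independently, each with probability $1/2$. Fix $v\in\mathcal F$ with class $C$, and let $T$ be the total $p$-weight of $C\cap\mathcal F$. Since $v$ is not a leader, $C$ contains some $v'\ne v$ with $|v'|\le|v|$. The set
$$U=\big((C\cap\mathcal F)\cup\{v'\}\big)\setminus\{v\}$$
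has weight at least $\max\{T-p_v,p_v\}\ge T/2$. No member of $U$ shares the variable of $v$. For $v'$, this holds because the parent of $v$ is a leader and $|v'|\le|v|$.

Condition on the variable of $v$ being raised. By Markov's inequality, with probability at least $1/3$, at least a quarter of the weight of $U$ has no raised variable. In that event
$$\sum_{v''\in C}p_{v''}d_{v''}\le\Delta T-\frac14\cdot\frac T8\le0.$$
So with probability at least $1/6$, the variable of $v$ is raised and the class of $v$ is quiet. By (6), there is an outcome in which the members of $\mathcal F$ with both properties have total weight at least $1/(12(L+1))$.

Keep only their variables raised. No $d_v$ increases, so quiet classes stay quiet. The other classes lose all their positive terms and become quiet. The resulting profile is an exact abstract equilibrium. In the ground game, each player can accuse at exactly the kept strings that the player owns. Their gains sum to at least
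$$\frac12\cdot\frac{\Delta}{12(L+1)}=\frac1{96L(L+1)}.\qquad\square$$

Taking the largest $L$ with $96L(L+1)<1/\varepsilon$ proves Theorem 1(c).

### 6.2 Guessing on an Expander

For an odd prime $p$, let $\Omega$ be the projective line over $\mathbb F_p$, with $n=p+1$ points. Color half of them red and half blue. The group $SL_2(\mathbb F_p)$ acts transitively on ordered pairs of distinct points. Let
$$s=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad t=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

We use the following consequence of Selberg's theorem [14]. There is an absolute constant $\beta>0$ such that every set $U$ containing at most half of $SL_2(\mathbb F_p)$ satisfies $|U\triangle sU|+|U\triangle tU|\ge\beta|U|$. Taking preimages under an orbit map transfers this to sets of distinct pairs. Summing over level sets then gives
$$\|f-f\circ s\|_1+\|f-f\circ t\|_1\ge\beta\|f\|_1\tag{7}$$
for every $f\ge0$ supported on at most half of the distinct pairs.

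In the game, chance draws $\omega\in\Omega$ and $\sigma\in\{\mathrm{id},s,t\}$ independently and uniformly. Player 1 sees only $\omega$, and player 2 sees only $\sigma\omega$. Each simultaneously announces five bits: a free bit, a color, and one guess for each possible $\sigma$. A player earns $1/2$ for naming the color of the observed point. The player earns another $1/2$ if the guess for the actual $\sigma$ equals the opponent's free bit. There are $2n$ information sets.

**Lemma 4.** *Every $(0,\varepsilon)$-sound abstraction of this game has size at least $(1-O(\varepsilon))\,2n$, with an absolute implied constant.*

**Proof of Lemma 4.** Let $P$ and $P'$ be the two players' partitions of $\Omega$. Assign any free bit to each class, and let each class choose its color and guesses optimally. This is an exact abstract equilibrium, since a player's payoff does not depend on that player's own free bit. In the ground game either player could earn $1$. So for every assignment, soundness forces each player to name the wrong color with probability at most $2\varepsilon$, and to guess wrongly with probability at most $6\varepsilon$ given each $\sigma$.

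For a partition $R$, let $f_R$ be the law of $(\omega,\omega')$, where $\omega$ is uniform and $\omega'$ is uniform in the class of $\omega$. If $R$ refines $P$, then $f_R\ge f_P$ on the support of $f_R$. Hence $\|f_P-f_R\|_1$ is twice the $f_P$-probability that $R$ separates the pair.

Under $f_P$, both points are uniform and player 1 makes the same guesses at both. The opponent's free bits at $\sigma\omega$ and $\sigma\omega'$ therefore differ with probability at most $12\varepsilon$. Averaging over independent fair free bits shows that $P'$ separates $\sigma\omega$ and $\sigma\omega'$ with probability at most $24\varepsilon$.

Let $R$ be the common refinement of $P$ and $\sigma^{-1}P'$. We have shown that $\|f_P-f_R\|_1\le48\varepsilon$. The same argument for player 2 gives $\|f_{P'}\circ\sigma-f_R\|_1\le48\varepsilon$. Therefore $\|f_P-f_{P'}\circ\sigma\|_1\le96\varepsilon$, and comparison with $\sigma=\mathrm{id}$ gives
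$$\|f_P-f_P\circ\sigma\|_1\le192\varepsilon.$$

Pairs of different colors have $f_P$-probability at most $4\varepsilon$. Let $f$ be the restriction of $f_P$ to distinct pairs of the same color, which are fewer than half of the distinct pairs. Then $\|f-f\circ\sigma\|_1\le200\varepsilon$, so (7) gives $\|f\|_1\le400\varepsilon/\beta$.

The rest of $f_P$ lies on the diagonal, whose probability is exactly $|P|/n$. Thus $|P|\ge(1-4\varepsilon-400\varepsilon/\beta)n$. Finally, $\|f_P-f_{P'}\|_1\le96\varepsilon$ gives $|P'|\ge|P|-96\varepsilon n$. $\square$

## 7 Conclusion

Every two-player zero-sum game has a sound abstraction whose size does not depend on how much information chance deals to the players. For fixed $H$ and fixed $A\ge4$, the worst-case size is $\exp(\varepsilon^{-\Theta(1)})$. The exponential cost comes from guaranteeing every equilibrium, since polynomial size suffices for a regularized solver. Without the zero-sum assumption, almost no compression can be guaranteed.

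Several questions remain. The exponent of $1/\varepsilon$ lies between $1/2$ and $2H+1$, and we have not determined it. We also do not know whether the doubly exponential dependence on $H$ in Theorem 1(a) is necessary. Finally, like the $Q^*$ abstractions of [1], our constructions start from a solution of the ground game. They establish that small sound abstractions exist, and leave open how to find one without solving that game.

## References

1. D. Abel, D. E. Hershkowitz and M. L. Littman. Near optimal behavior via approximate state abstraction. ICML, 2016. arXiv:1701.04113.
2. N. Alon, E. Fischer, M. Krivelevich and M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 2000.
3. J. Céa. Approximation variationnelle des problèmes aux limites. *Annales de l'Institut Fourier*, 1964.
4. J. Čermák, V. Lisý and B. Bošanský. Automated construction of bounded-loss imperfect-recall abstractions in extensive-form games. arXiv:1803.05392.
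5. A. Gilpin and T. Sandholm. Lossless abstraction of imperfect information games. *Journal of the ACM*, 2007.
6. M. Hutter. Extreme state aggregation beyond MDPs. ALT, 2014. arXiv:1407.3341.
7. H. Ishibashi, K. Abe and A. Iwasaki. Approximate state abstraction for Markov games. arXiv:2412.15877.
8. M. Johanson, N. Bard, N. Burch and M. Bowling. Finding optimal abstract strategies in extensive-form games. AAAI, 2012.
9. M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
10. C. Kroer and T. Sandholm. Extensive-form game abstraction with bounds. EC, 2014.
11. C. Kroer and T. Sandholm. Imperfect-recall abstractions with bounds in games. EC, 2016. arXiv:1409.3302.
12. C. Kroer and T. Sandholm. A unified framework for extensive-form game abstraction with bounds. NeurIPS, 2018.
13. M. Lanctot, R. Gibson, N. Burch, M. Zinkevich and M. Bowling. No-regret learning in extensive-form games with imperfect recall. ICML, 2012. arXiv:1205.0622.
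14. A. Lubotzky. *Discrete Groups, Expanding Graphs and Invariant Measures*, Section 4.4. Birkhäuser, 1994.
15. N. Megiddo. Pathways to the optimal set in linear programming. In *Progress in Mathematical Programming*, Springer, 1989.
16. R. S. Simon and G. Tomkowicz. A Bayesian game without $\epsilon$-equilibria. *Israel Journal of Mathematics*, 2018.
17. B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.
18. K. Waugh, D. Schnizlein, M. Bowling and D. Szafron. Abstraction pathologies in extensive games. AAMAS, 2009.
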